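\documentclass[final,12pt,times]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,enumerate}
\biboptions{authoryear}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\T{\mathcal{T}}
\def\E{\mathcal{E}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\journal{}

\begin{document}

\begin{frontmatter}

\title{On the value of knowing the sampling periods for single-input plants with real unstable poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how long the intervals of a nonuniform sampling sequence can be if the controller knows the next $p$ of them and must achieve local exponential stability, with inputs of the order of the initial state. We consider continuously differentiable single-input plants whose linearization is stabilizable and has only real eigenvalues $\lambda_i$ in the closed right half-plane. The largest interval that any controller can tolerate lies between $\Theta/9$ and $20\,\Theta$, where $\Theta$ solves $\sum_i(1-e^{-\lambda_i\Theta})=p+1$. It is infinite when there is no solution. The two constants are independent of the plant, of its order and of $p$. For $p\ge2$ the result requires a positive lower bound on the intervals. Without such a bound, knowing more than the current interval is of no use. In particular, knowing the current interval raises from one to exactly two the number of positive poles that can be stabilized under an arbitrarily large bound on the intervals.
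\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A digital controller working under nonuniform sampling can be in one of two situations: a) it does not know for how long its next input will be held, as in the emulation of a continuous-time (CT) law, or b) a scheduler provides this information, and the law may depend on the sampling period. In both cases, stability guarantees involve an upper bound $T^\star$ on the periods.

Most results certify a value of $T^\star$ for a given controller or design method \citep{NTC09,Hetel17}. For linear plants in situation b), period-dependent gains have been designed through Lie-algebraic solvability \citep{HO13} and through singular value assignment \citep{SG17}. These methods give sufficient conditions. For nonlinear plants, \citet[Theorem~3.5]{VH22} prove that a sufficiently regular law $U(x,T)$ gives local exponential stability for some $T^\star>0$ if and only if its CT limit $U(x,0)$ does so in continuous time. For such laws, the dependence on $T$ thus has no bearing on the existence of $T^\star$, although it may affect its size.

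Limits that hold for whole classes of controllers are known in neighbouring problems, such as minimal data rates \citep{NE04} and the delay margin achievable by linear time-invariant control \citep{MM07}. The effect of look-ahead on controllability under switching delays is studied by \citet{JDD14}. For the sampling of a known plant, the classical limit is the pathological period of \citet{KHN63}, which does not arise when the poles are real. We are not aware of a published estimate of the best achievable $T^\star$ in terms of what the controller knows about the sampling sequence.

We provide such an estimate for single-input plants whose linearization is stabilizable and has only real poles $\lambda_i$ in the closed right half-plane. If the controller knows $p$ periods, the best $T^\star$ for local exponential stability is, up to absolute constants, the solution $\Theta$ of
\begin{equation}
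\sum_i\bigl(1-e^{-\lambda_i\Theta}\bigr)=p+1. \label{eq:intro}
\end{equation}
For $p\ge2$ this holds when the periods have a positive lower bound, however small. When they may be arbitrarily short, as in \citet{VH22}, we show that the laws $U(x,T)$ of that work do as well as any law with finite look-ahead.

\textbf{Notation}: $\N_0$ is the set of nonnegative integers and $|\cdot|$ is the Euclidean norm. Eigenvalues and zeros are counted with multiplicity. The letter $C$ denotes constants that may change between occurrences but depend on neither the initial state, the step nor the sampling sequence.

\section{Problem statement}
\label{sec:problem}

Consider the plant
\begin{equation}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R. \label{eq:plant}
\end{equation}

\begin{assumption}
\label{ass:plant}
The function $f$ is continuously differentiable, $f(0,0)=0$, and the pair $A:=\partial_xf(0,0)$, $B:=\partial_uf(0,0)$ is stabilizable.
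\end{assumption}

\begin{assumption}
\label{ass:real}
Every eigenvalue of $A$ with nonnegative real part is real.
\end{assumption}

Let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of $A$ with positive real part. Repeated eigenvalues and any number of eigenvalues at zero are allowed.

The sampling instants are $t_0=0$ and $t_{k+1}=t_k+T_k$, where the periods $T_k$ vary arbitrarily in a bounded interval $I\subset(0,\infty)$. The input equals $u_k$ on $[t_k,t_{k+1})$. We write $x_k:=x(t_k)$ and denote the exact discrete-time model by $x_{k+1}=F^e(x_k,u_k,T_k)$.

\begin{definition}
\label{def:law}
For $p\in\N_0$, a \emph{$p$-law} is a control law of the form
$u_k=U(x_k,T_k,\dots,T_{k+p-1})$.
It is \emph{stabilizing on $I$} if there are $K,R,\gamma>0$ such that, for all $|x_0|\le R$ and all sequences of periods in $I$, the solution exists and
\begin{equation}
|x_k|+|u_k|\le K|x_0|e^{-\gamma t_k}\qquad\forall k\in\N_0. \label{eq:les}
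\end{equation}
\end{definition}

A $0$-law has the form $U(x)$ and a $1$-law has the form $U(x,T)$. No continuity is required. For $I=(0,T^\star)$, the bound on $x_k$ in \eqref{eq:les} is the property that \citet{VH22} call local exponential stability under varying sampling rate (LES-VSR), with a prescribed $T^\star$. The bound on $u_k$ follows from it whenever $|U|\le C|x|$ near the origin.

\begin{definition}
\label{def:margin}
The \emph{sampling margin} $\T_p$ is the supremum of the $T^\star$ for which some $p$-law is stabilizing on $(0,T^\star)$. The \emph{sampling margin with dwell time} $\T_p^d$ is the supremum of the $T^\star$ such that, for each $\delta\in(0,T^\star)$, some $p$-law is stabilizing on $(\delta,T^\star)$.
\end{definition}

The law and the constants in \eqref{eq:les} may depend on the interval. Both margins are nondecreasing in $p$, and $\T_p\le\T_p^d$. Our problem is to determine them from the plant.

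\section{Main results}
\label{sec:main}

Under Assumption~\ref{ass:real}, the function
\[
N(T):=\sum_{i=1}^{\nu}\bigl(1-e^{-\lambda_iT}\bigr)
\]
increases from $0$ towards $\nu$. If $\nu>p+1$, let $\Theta_p$ be the solution of $N(\Theta_p)=p+1$. Otherwise let $\Theta_p:=\infty$.

\begin{theorem}[Proof in Section~\ref{sec:final}]
\label{th:dwell}
Under Assumptions~\ref{ass:plant} and~\ref{ass:real}, for every $p\in\N_0$,
\[
\Theta_p/9\le\T_p^d\le20\,\Theta_p .
\]
\end{theorem}

The upper bound uses only the two periods $10\,\Theta_p$ and $20\,\Theta_p$. It also holds for controllers with memory, that is, whenever $u_k$ is a function of $x_0,T_0,\dots,T_{k+p-1}$. The next theorem treats periods that may be arbitrarily short.

\begin{theorem}[Proof in Section~\ref{sec:final}]
\label{th:vsr}
Let Assumption~\ref{ass:plant} hold.
\begin{enumerate}[i)]
\itemsep0em
\item $\T_p=\T_1$ for every $p\ge1$.
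\item If $p\in\{0,1\}$ and $0<T^\star<\T_p$, then a stabilizing $p$-law on $(0,T^\star)$ can be chosen globally Lipschitz in $x$, uniformly in $T$, and independent of $T$ for small $T$.
\item If Assumption~\ref{ass:real} also holds, then $\Theta_p/9\le\T_p\le20\,\Theta_p$ for $p\in\{0,1\}$.
\end{enumerate}
\end{theorem}

The laws in ii) satisfy the Lipschitz and consistency conditions (StL and StC) of \citet[Theorem~3.5]{VH22}. Those conditions therefore entail no loss of margin.

\begin{corollary}[Proof in Section~\ref{sec:final}]
\label{cor:infinite}
Let Assumption~\ref{ass:plant} hold. If Assumption~\ref{ass:real} fails, then all the margins are finite. If it holds, then
\begin{enumerate}[a)]
\itemsep0em
\item $\T_0=\infty\Leftrightarrow\nu\le1$.
\item For $p\ge1$, $\T_p=\infty\Leftrightarrow\nu\le2$.
\item For $p\ge0$, $\T_p^d=\infty\Leftrightarrow\nu\le p+1$.
\end{enumerate}
\end{corollary}

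In \eqref{eq:intro}, a slow pole contributes about $\lambda_i\Theta$, and no pole contributes more than one unit. If $2(p+1)\max_i\lambda_i\le\sum_i\lambda_i$, then $\Theta_p$ lies between $(p+1)/\sum_i\lambda_i$ and twice this value. In that range $\T_p^d$ is of the order of the look-ahead divided by the sum of the unstable poles. On the other hand, as one pole tends to $+\infty$, $\Theta_{p+1}$ tends to the value of $\Theta_p$ for the remaining poles. One known period thus compensates for one real unstable pole, however fast.

\section{Example}
\label{sec:example}

Consider the chain
\begin{equation}
\dot x_i=\sin x_i+x_{i+1}\quad(1\le i<n),\qquad \dot x_n=\sin x_n+u, \label{eq:chain}
\end{equation}
where subscripts denote components. Its linearization is controllable and has $n$ poles at $1$, so that
\[
\Theta_p=\ln\frac{n}{n-p-1}\qquad\text{for }p\le n-2 .
\]
By Theorem~\ref{th:dwell}, $\T_p^d$ is of order $(p+1)/n$ for $p+1\le n/2$, is of order $\ln n$ for $p=n-2$, and is infinite for $p\ge n-1$. Without a dwell time and for $n\ge3$, Theorem~\ref{th:vsr} gives $\T_p\le40/(n-2)$ for every $p$.

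For $n=2$ we have $\T_0\le20\ln2$ and $\T_1=\infty$. Here an explicit law for any given $T^\star$ can be obtained by making the closed-loop matrices simultaneously triangular, which is the idea of \citet{HO13}. Put $y:=x_1$, $w:=x_1+x_2$ and $u=y-2w+v$. Over a period $T$, the linearization gives
\begin{align*}
y^+&=y+\bigl((2-T)e^T-2\bigr)w+\bigl(1-(1-T)e^T\bigr)v,\\
w^+&=(1-T)e^Tw+Te^Tv .
\end{align*}
Let $\eps:=e^{-T^\star}$ and $\sigma:=w+\eps y$, and choose $v$ so that $\sigma^+=e^{-T}\sigma$. The coefficient of $v$ in this equation is $D(T):=Te^T+\eps(1-(1-T)e^T)\ge Te^T$, and the resulting gain extends analytically to $T=0$. Substitution gives
\[
y^+=\Bigl(1-\frac{\eps(e^T-1)^2}{D(T)}\Bigr)y+O(T)\,\sigma .
\]
On $(0,T^\star)$, the factor of $y$ lies in $(0,1-cT]$ for some $c>0$. Hence $|y|+M|\sigma|$ decays exponentially if $M$ is large. By \eqref{eq:lin} below, the same law is stabilizing for \eqref{eq:chain}.

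\section{Conclusions}
\label{sec:conclusions}

For single-input plants satisfying Assumptions~\ref{ass:plant} and~\ref{ass:real}, one scalar equation determines the achievable sampling margin up to absolute constants. Look-ahead beyond the current period can help only if the periods are bounded away from zero. The constants $9$ and $20$ have not been optimized. We have not obtained two-sided estimates for nonreal unstable poles or for several inputs.

\section{Proofs}
\label{sec:proofs}

We first reduce the problem to the linearization. Both bounds then depend on whether a combination of the functions $e^{-\lambda_it}$ can be concentrated immediately after $p+1$ consecutive zeros. If it cannot, the controller can keep postponing its planned actions until it knows the instants at which to apply them. If it can, such combinations yield a random sampling sequence that defeats every controller. Throughout, $q:=p+1$.

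\subsection{Reduction to the linearization}

Let $F(x,u,T):=e^{AT}x+\int_0^Te^{As}Bu\,ds$. By Gronwall's inequality,
\begin{equation}
|F^e(x,u,T)-F(x,u,T)|\le T\,o(|x|+|u|)\quad\text{as }(x,u)\to0, \label{eq:lin}
\end{equation}
uniformly for $T\in I$. A \emph{$p$-strategy} is a sequence of arbitrary functions $u_k(T_0,\dots,T_{k+p-1})$, $k\in\N_0$. We say that $S_p(I)$ holds if there are $K,\gamma>0$ such that, for each $x_0\in\R^n$, some $p$-strategy makes the solution of $x_{k+1}=F(x_k,u_k,T_k)$ satisfy \eqref{eq:les} for all sequences in $I$.

\begin{lemma}
\label{lem:reduction}
Let Assumption~\ref{ass:plant} hold.
\begin{enumerate}[i)]
\itemsep0em
\item Some $p$-law is stabilizing on $I$ if and only if $S_p(I)$ holds.
\item If $I=(0,T^\star)$ and $p\ge1$, then $S_p(I)$ implies $S_1(I)$.
\item If $I=(0,T^\star)$, $p\le1$ and $S_p(I)$ holds, then the law can be chosen as in Theorem~\ref{th:vsr}~ii).
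\end{enumerate}
\end{lemma}

\begin{proof}
i) Apply a stabilizing law from the initial state $\eps x_0$ and divide the inputs by $\eps$. For small $\eps$ this gives $p$-strategies bounded by $K|x_0|$. By Tychonoff's theorem they have a pointwise cluster point as $\eps\to0$. By \eqref{eq:lin}, the cluster point satisfies \eqref{eq:les} for the linear model. This argument also applies to controllers with memory.

Conversely, let $S_p(I)$ hold. For $\theta\in I^p$, let $V_\theta(x)$ be the least $c$ such that some $p$-strategy from $x$ gives $|x_k|+|u_k|\le ce^{-\gamma t_k}$ for all $k$ and all sequences that begin with $\theta$. The minimum exists by the same compactness. By superposition $V_\theta$ is a norm, and $|x|\le V_\theta(x)\le K|x|$. Let $U(x,\theta)$ be the first input of an optimal strategy. The rest of that strategy is a strategy from the next state. Thus, with $\theta=(T_0,\dots,T_{p-1})$ and $\theta^+=(T_1,\dots,T_p)$,
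\begin{equation}
|U(x,\theta)|\le V_\theta(x),\qquad
V_{\theta^+}\bigl(F(x,U(x,\theta),T_0)\bigr)\le e^{-\gamma T_0}V_\theta(x). \label{eq:dp}
\end{equation}
By \eqref{eq:lin}, the second inequality holds for $F^e$ with $\gamma/2$ in place of $\gamma$ when $|x|$ is small. Hence $U$ is stabilizing.

ii) Insert $p-1$ periods of length $\eps$ after each $T_k$, and apply the $p$-strategy to the new sequence. The input held during $T_k$ depends only on $T_0,\dots,T_k$ and $\eps$. The inputs on the inserted periods are bounded by $K|x_0|$, so their effect over any fixed number of steps vanishes as $\eps\to0$. A pointwise cluster point is the required $1$-strategy.

iii) We use vertex control on a polytope, as in \citet{GC86} and \citet{Bl95}. Let $V:=\sup_\theta V_\theta$. By \eqref{eq:dp}, there are $c>0$ and inputs $u(x,T)$, independent of $T$ if $p=0$, such that
\[
|u(x,T)|\le V(x),\qquad V\bigl(F(x,u(x,T),T)\bigr)\le(1-cT)V(x)\qquad\forall T\in I .
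\]
Fix $C_0$ such that $V(F(x,u,T)-x-T(Ax+Bu))\le C_0T^2$ whenever $V(x),|u|\le1$ and $T\in I$. Fix $\delta\in I$ with $16C_0\delta\le c$. Choose a symmetric polytope with vertices on $\{V=1\}$ whose norm $Q$ satisfies $V\le Q\le(1+c\delta/4)V\le2V$. At each vertex $v$, set $U(v,T):=u(v,\max\{T,\delta\})$.

For $T\ge\delta$ we get $Q(F(v,U(v,T),T))\le1-3cT/4$. For $T<\delta$ and $u=u(v,\delta)$,
\[
F(v,u,T)=(1-T/\delta)v+(T/\delta)F(v,u,\delta)+r,\qquad Q(r)\le4C_0\delta T\le cT/4 .
\]
In both cases $Q(F(v,U(v,T),T))\le1-cT/2$. Triangulate the boundary of the polytope without adding vertices, and extend $U(\cdot,T)$ linearly to the cone over each simplex. The resulting law has the stated regularity and satisfies $Q(F(x,U(x,T),T))\le(1-cT/2)Q(x)$. By \eqref{eq:lin}, it is stabilizing.
\end{proof}

\subsection{Exponential sums}

Given $\mu_1\ge\dots\ge\mu_d>0$, let $E=E(\mu_1,\dots,\mu_d)$ be the space of real solutions of $\prod_i(\frac{d}{dt}+\mu_i)\phi=0$. It is invariant under translations. By Rolle's theorem, a nonzero element has at most $d-1$ real zeros. Hence interpolation at $d$ real nodes, possibly repeated, has a unique solution in $E$ \citep[see][]{KS66}.

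Fix $h>0$ and put $z_i:=e^{-\mu_ih}$. The map $\phi\mapsto\hat\phi(z):=\sum_{j\ge0}\phi(jh)z^j$ is a bijection from $E$ onto the real rational functions with denominator $\prod_i(1-z_iz)$ that vanish at infinity. Near infinity, $\hat\phi(z)=-\sum_{j\ge1}\phi(-jh)z^{-j}$. Therefore
\begin{equation}
\phi(-h)=\dots=\phi(-rh)=0\iff\hat\phi(z)=O(z^{-r-1})\text{ as }z\to\infty. \label{eq:infinity}
\end{equation}
The next lemma lets us pass between equally spaced zeros and irregular ones.

\begin{lemma}
\label{lem:move}
Let $0>s_1>\dots>s_r$ and $0>\tilde s_1>\dots>\tilde s_r$, with $\tilde s_i\le s_i$. Let $\phi\in E$ vanish at every $s_i$ and satisfy $\phi(0)=1$. Then some $\tilde\phi\in E$ vanishes at every $\tilde s_i$ and satisfies $\tilde\phi(0)=1$ and $|\tilde\phi|\le|\phi|$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Suppose first that $\phi$ has $d-1-r$ positive zeros. We move the negative zeros one at a time, beginning with the leftmost. A move replaces one simple zero $s$ by $\tilde s<s$, keeps the other $d-2$ zeros, and normalizes the new function $\tilde\phi$ at $0$. The ratio $\tilde\phi/\phi$ extends continuously to $(s,\infty)$ and has no zero there. It is injective, since otherwise some nonzero $\tilde\phi-c\phi$ would have $d$ zeros. It equals $1$ at $0$ and tends to $+\infty$ at $s$. Hence it is decreasing, and it lies in $(0,1]$ on $[0,\infty)$.

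In general, fix $M>0$. Among the $\eta\in E$ that vanish at the $s_i$ and satisfy $\eta(0)=1$ and $|\eta|\le|\phi|$ on $[0,M]$, take one that minimizes $\int_0^M\eta^2$. Suppose that it has fewer than $d-1-r$ zeros in $(0,M]$. Take a nonzero $g\in E$ whose $d-1$ zeros are these zeros, the $s_i$, the point $0$ and, if needed, further negative points. Then $g/\eta$ is continuous on $[0,M]$ and, after a change of sign, positive on $(0,M]$. For small $\eps>0$, the function $\eta-\eps g$ contradicts minimality. The first case thus applies to $\eta$ and gives the conclusion on $[0,M]$. Let $M\to\infty$ and take a convergent subsequence in $E$.
\end{proof}

\subsection{The lower bound}

The following estimate is related to the derivative bound of \citet{Ne76} for M\"untz polynomials, whose proof also uses a Blaschke product.

\begin{lemma}
\label{lem:peak}
Suppose that $d>q$ and $\sum_{i=1}^d(1-z_i^9)<q$. If $\phi\in E$ vanishes at $-h,\dots,-qh$, then $|\phi(0)|\le\sup_{j\ge1}|\phi(jh)|$.
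\end{lemma}

\begin{proof}
Put $a:=\sum_{i>q}(1-z_i)>0$ and $b:=\sum_{i\le q}z_i$. The $z_i$ are nondecreasing, and $1-z^9\ge9z^8(1-z)$ on $[0,1]$. Hence
\[
9z_{q+1}^8\,a\le\sum_{i>q}(1-z_i^9)<\sum_{i\le q}z_i^9\le z_{q+1}^8\,b ,
\]
so that $9a<b$. If the claim fails, we may assume that $\phi(0)=1$ and $|\phi(jh)|\le1$ for all $j\ge1$. Define
\[
G(s):=(1-z)\,\hat\phi(z)\prod_{i\le q}(1-z_iz),\qquad z=\frac{s}{1+s}.
\]
By \eqref{eq:infinity}, $G$ is regular at $s=-1$. It is bounded at infinity, and its poles are among the points $-\pi_i$, where $\pi_i:=1/(1-z_i)$ and $i>q$.

Let $\rho:=1/(2a)$. On the line $\operatorname{Re}s=\rho$ we have $1-|z|^2=(1+2\rho)/|1+s|^2$ and $|1-z_iz|=|1+(1-z_i)s|/|1+s|\le1$. Since $|\hat\phi(z)|\le2/(1-|z|^2)$, it follows that $|G(s)|\le2|1+s|/(1+2\rho)$ on this line. The function
\[
H(s):=G(s)\,\frac{1+2\rho}{1+2\rho-s}\,\prod_{i>q}\frac{\pi_i+s}{\pi_i+2\rho-s}
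\]
is analytic and bounded for $\operatorname{Re}s\le\rho$, and $|H|\le2$ on the boundary. The maximum principle and the Schwarz--Pick lemma give $|H'(0)|\le1/\rho=2a$. Also, $H(0)\ge e^{-2\rho a}=e^{-1}$. Consequently,
\[
-2ea\le\frac{H'(0)}{H(0)}=\phi(h)-1-b+\frac1{1+2\rho}+\sum_{i>q}\Bigl(\frac1{\pi_i}+\frac1{\pi_i+2\rho}\Bigr)\le-b+3a .
\]
Thus $b\le(3+2e)a<9a$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:push}
Under the hypotheses of Lemma~\ref{lem:peak}, there are distinct positive integer multiples $\xi_1,\dots,\xi_{d-q}$ of $h$ with the following property. Let $t>s_1>\dots>s_q$ with $s_i\ge t-ih$. Then the unique coefficients for which
\begin{equation}
\phi(t)=\sum_{j=1}^{d-q}c_j\,\phi(t+\xi_j)+\sum_{i=1}^q\alpha_i\,\phi(s_i)\qquad\forall\phi\in E \label{eq:push}
\end{equation}
satisfy $\sum_j|c_j|\le1$. If $q=1$, or if the gaps between the $s_i$ are at least a fixed $\delta>0$, then $|\alpha_i|\le C$. If $q=2$, then $|\alpha_i|\le C/(s_1-s_2)$ without any lower bound on the gap.
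\end{lemma}

\begin{proof}
By translation, let $t=0$. Let $E_0$ be the subspace of functions that vanish at $-h,\dots,-qh$. It has dimension $d-q$. Let $e_j\in E_0^*$ be evaluation at $jh$. The set $\{0\}\cup\{\pm e_j:j\ge1\}$ is compact. By Lemma~\ref{lem:peak} and the separation theorem, its convex hull contains $e_0$.

Write $e_0$ as a combination of the $e_j$, $j\ge1$, with coefficients of absolute sum at most $1$ and with as few terms as possible. The terms are linearly independent, since a linear relation could be used to remove one without increasing the absolute sum. There are thus at most $d-q$ of them. Adding terms with zero coefficients, we obtain points $\xi_j$ for which the coefficients $c_j^0$ of the case $s_i=-ih$ satisfy $\sum_j|c_j^0|\le1$.

For general $s_i$, let $L_j\in E$ equal $1$ at $\xi_j$ and vanish at the other $\xi_l$ and at the $s_i$. Then $c_j=L_j(0)\ne0$. Apply Lemma~\ref{lem:move} to $L_j/c_j$ with $\tilde s_i=-ih$. The resulting $\tilde\phi\in E_0$ vanishes at $\xi_l$ for $l\ne j$. Hence $1=|c_j^0\tilde\phi(\xi_j)|\le|c_j^0|/|c_j|$, which proves $\sum_j|c_j|\le1$.

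Finally, let $\phi\in E(\mu_1,\dots,\mu_q)$ equal $1$ at $s_i$ and vanish at the other $s_l$. Then \eqref{eq:push} gives $|\alpha_i|\le2\sup_{[0,\infty)}|\phi|$. If $q=1$ or the nodes are $\delta$-separated, this is bounded by compactness. If $q=2$, let $s'$ be the other node. Then $\phi=g(\cdot-s')/g(s_i-s')$, where $g\in E(\mu_1,\mu_2)$ satisfies $g(0)=0$ and $g'(0)=1$. The last bound follows because $|\tau|\le C|g(\tau)|$ for $|\tau|\le2h$.
\end{proof}

\begin{prop}
\label{prop:lower}
Let Assumptions~\ref{ass:plant} and~\ref{ass:real} hold, and let $0<h<\Theta_p/9$. Then $S_p((\delta,h))$ holds for every $\delta\in(0,h)$. If $p\le1$, then $S_p((0,h))$ holds.
\end{prop}

\begin{proof}
The Hurwitz part of the linearization decays exponentially under an exponentially decaying input. We may therefore discard it, and assume that $(A,B)$ is controllable with real nonnegative eigenvalues.

Let the list $\mu_1,\dots,\mu_d$ consist of the eigenvalues of $A$ increased by $\gamma$, together with $q+1$ copies of $\gamma$. Since $N(9h)<q$, Lemma~\ref{lem:push} applies if $\gamma>0$ is small. Put
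\[
\bar A:=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad
\bar B:=\begin{bmatrix}0\\1\end{bmatrix},\qquad
v(t):=e^{-\gamma t}e^{-\bar At}\bar B .
\]
The pair $(\bar A,\bar B)$ is controllable, and the components of $v$ belong to $E$.

We construct signed measures $m_k$ that describe the past and planned changes of the input. The measure $m_k$ will depend only on $x_0,T_0,\dots,T_{k+p-1}$. It will consist of atoms at $t_0,\dots,t_{k+p}$ and of a density $g_k$ supported in $[t_{k+p}+h,\infty)$, with
\begin{equation}
\int v\,dm_k=-\begin{bmatrix}x_0\\0\end{bmatrix},\qquad
\sum_{j\in\mathbb Z}|g_k(t+jh)|\le C|x_0|\quad\forall t . \label{eq:plan}
\end{equation}
By controllability, $m_0$ can be taken without atoms and with $g_0$ supported in $[qh,(q+1)h)$.

Given $m_k$ and $T_{k+p}$, let $J:=[t_{k+p}+h,\,t_{k+p+1}+h)$. All periods are smaller than $h$, so Lemma~\ref{lem:push} applies to each $t\in J$ with the nodes $t_{k+p+1},\dots,t_{k+1}$. Its coefficients are continuous in $t$. Define $m_{k+1}$ by removing the mass $g_k(t)\,dt$ at each $t\in J$, and placing $c_j(t)g_k(t)\,dt$ at $t+\xi_j$ and $\alpha_i(t)g_k(t)\,dt$ at the $i$th node.

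By \eqref{eq:push}, the integral in \eqref{eq:plan} is unchanged. The sum in \eqref{eq:plan} does not increase, because the $\xi_j$ are multiples of $h$ and $\sum_j|c_j|\le1$. The new density has the required support, because $t+\xi_j\ge t_{k+p}+2h>t_{k+p+1}+h$.

Each atom is changed at most $q$ times. Each change is at most $CT_{k+p}\sup_J|\alpha_i|\,|x_0|$. By Lemma~\ref{lem:push}, this is at most $C|x_0|$ if there is a dwell time or if $p=0$. For $p=1$ the same bound holds without a dwell time, since the gap between the two nodes is exactly $T_{k+p}$. Thus the total variation of $m_k$ on $(t_k,\infty)$ is at most $C|x_0|$.

The atom at $t_k$ no longer changes once $m_k$ is defined. Set $u_{-1}:=0$ and $u_k:=u_{k-1}+e^{-\gamma t_k}m_k(\{t_k\})$. This is a $p$-strategy. Variation of constants and \eqref{eq:plan} give
\[
\begin{bmatrix}x_k\\u_k\end{bmatrix}
=e^{\bar At_k}\Bigl(\begin{bmatrix}x_0\\0\end{bmatrix}+\int_{[0,t_k]}v\,dm_k\Bigr)
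=-e^{-\gamma t_k}\int_{(t_k,\infty)}v(t-t_k)\,dm_k(t).
\]
Since $v$ is bounded on $[0,\infty)$, \eqref{eq:les} follows.
\end{proof}

\subsection{The upper bound}

In this subsection Assumptions~\ref{ass:plant} and~\ref{ass:real} hold, $\Theta_p<\infty$, $h:=10\,\Theta_p$ and $E:=E(\lambda_1,\dots,\lambda_\nu)$.

\begin{lemma}
\label{lem:concentrated}
There are $\eps>0$ and $L\ge1$ with $\eps L\le1/4$, and functions $\eta,\zeta\in E$ with $\eta(0)=\zeta(0)=1$, such that
\begin{align*}
\eta(-jh)&=0\quad(1\le j\le p),&\sum_{j\ge1}\eta(jh)^2&\le\eps^2,\\
\zeta(-jh)&=0\quad(1\le j\le q),&\sum_{j\ge0}\zeta(jh)^2&\le L .
\end{align*}
\end{lemma}

\begin{proof}
For a group $g$ of poles, let $X_g:=\Theta_p\sum_{i\in g}\lambda_i$. Start with singletons, and merge two groups as long as there are two with $X_g<\frac12\ln2$. Number the final groups $1,\dots,G$, so that $y_g:=e^{-2X_g}\le1/2$ for all $g<G$.

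A group with several members has $X_g<\ln2$, and hence $X_g\le1-e^{-2X_g}$. Thus every group satisfies $\sum_{i\in g}(1-e^{-\lambda_i\Theta_p})\le1-y_g$. Summing over the groups gives
\begin{equation}
\sum_{g=1}^Gy_g\le G-q . \label{eq:groups}
\end{equation}
In particular, $G\ge q+1$. Define
\[
w_g:=\prod_{i\in g}z_i=y_g^5,\qquad
W_g(z):=w_g\prod_{i\in g}\frac{z_i-z}{1-z_iz},\qquad
\sigma:=\sum_{g<G}w_g\le\frac1{16}\sum_{g<G}y_g .
\]
Then $W_g(0)=w_g^2$, $W_g(\infty)=1$, and $|W_g|=w_g$ on the unit circle. In both cases below, the required zeros follow from \eqref{eq:infinity}, and the bounds on the sums follow from Parseval's identity.

\emph{Case $G=q+1$.} By \eqref{eq:groups}, $16\sigma\le1-y_G\le1-w_G^2$. Take
\[
\hat\eta:=\prod_{g\le q}\frac{1-W_g}{1-w_g^2},\qquad
\hat\zeta:=\hat\eta\,\frac{1-W_G}{1-w_G^2}.
\]
On the unit circle, the $g$th factor of $\hat\eta$ differs from $1$ by at most $w_g/(1-w_g)$. Hence $|\hat\eta-1|\le\eps:=\sigma/(1-\sigma)$ there. The mean of $|1-W_G|^2$ on the circle is $1-w_G^2$, so we may take $L:=(1-\sigma)^{-2}(1-w_G^2)^{-1}$. Then $\eps L\le\frac1{16}(\frac{16}{15})^3<\frac14$.

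\emph{Case $r:=G-q-1\ge1$.} By \eqref{eq:groups}, $\sigma\le(r+1)/16\le r/8$. With all indices in $\{1,\dots,G-1\}$, let
\[
P:=\sum_{S:\ \#S<r}\ \prod_{g\in S}W_g\prod_{g\notin S}(1-W_g).
\]
Each term has at least $q+1$ factors that vanish at infinity. The same sum taken over all subsets $S$ equals $1$. Using $r!\ge r^re^{1-r}$, we obtain on the unit circle
\[
|1-P|\le e^{\sigma}\sum_{j\ge r}\frac{\sigma^j}{j!}\le e^{2\sigma}\frac{\sigma^r}{r!}\le\frac1e\Bigl(\frac{e^{5/4}}{8}\Bigr)^{r}<\frac16 .
\]
Thus $P(0)>5/6$. Take $\hat\eta:=\hat\zeta:=P/P(0)$, $\eps:=1/5$ and $L:=26/25$.
\end{proof}

\begin{prop}
\label{prop:upper}
If $I$ contains $h$ and $2h$, then $S_p(I)$ fails.
\end{prop}

\begin{proof}
We construct random periods in $\{h,2h\}$ and random functions $\phi_k\in E$. The function $\phi_k$ will vanish at $t_k,\dots,t_{k+p}$, and will be measurable with respect to the $\sigma$-algebra $\mathcal F_k$ generated by $T_0,\dots,T_{k+p-1}$. Let $T_0=\dots=T_{p-1}=h$. Since $\nu>q$, we can choose $\phi_0\ne0$.

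Suppose that $\phi_k$ is given. Put $\tau:=t_{k+p}$ and $\|\psi\|^2:=\sum_{j\ge2}\psi(\tau+jh)^2$. All periods are at least $h$, so we can apply Lemma~\ref{lem:move} to $\eta$ and $\zeta$ and then translate. This gives $\tilde\eta,\zeta_k\in E$ that vanish at $t_{k+1},\dots,t_{k+p}$ and satisfy
\[
\tilde\eta(\tau+h)=1,\quad\|\tilde\eta\|\le\eps,\qquad
\zeta_k(\tau+h)=0,\quad\zeta_k(\tau+2h)=1,\quad\|\zeta_k\|^2\le L .
\]
The function $\eta_k:=\tilde\eta-\tilde\eta(\tau+2h)\zeta_k$ equals $1$ at $\tau+h$ and $0$ at $\tau+2h$. By the Cauchy--Schwarz inequality,
\[
\|\eta_k\|\le\Bigl(\sum_{j\ge3}\tilde\eta(\tau+jh)^2\Bigr)^{1/2}+|\tilde\eta(\tau+2h)|\sqrt{L-1}\le\eps\sqrt L .
\]
Let $f_j:=\phi_k(\tau+jh)$ and $\psi:=f_1\eta_k-\eps f_2\zeta_k$. Conditionally on $\mathcal F_k$, choose
\[
(T_{k+p},\phi_{k+1}):=
\begin{cases}
(h,\ \phi_k-\psi)&\text{with probability }1/(1+\eps),\\
(2h,\ \phi_k+\psi/\eps)&\text{with probability }\eps/(1+\eps).
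\end{cases}
\]
In both cases $\phi_{k+1}$ vanishes at $t_{k+1},\dots,t_{k+p+1}$. The conditional mean of $\phi_{k+1}(t)$ is $\phi_k(t)$, and its conditional variance is $\psi(t)^2/\eps$.

Define $\E_k:=\frac12f_1^2+\sum_{j\ge2}f_j^2$. In both cases,
\[
\E_{k+1}\le\tfrac12\phi_{k+1}(\tau+2h)^2+\sum_{j\ge3}\phi_{k+1}(\tau+jh)^2 .
\]
Moreover, $\|\psi\|^2/\eps\le2\eps L(f_1^2+f_2^2)\le\frac12(f_1^2+f_2^2)$. Therefore
\begin{equation}
\mathbb E[\E_{k+1}\mid\mathcal F_k]\le\tfrac12f_2^2+\sum_{j\ge3}f_j^2+\|\psi\|^2/\eps\le\E_k . \label{eq:energy}
\end{equation}

Now suppose that $S_p(I)$ holds. After a spectral projection, we may assume that $(A,B)$ is controllable with eigenvalues $\lambda_1,\dots,\lambda_\nu$. Then $\phi_k(t)=\ell_ke^{-At}B$ for a unique row vector $\ell_k$, and $\mathbb E[\ell_{k+1}\mid\mathcal F_k]=\ell_k$. Choose $x_0$ with $\ell_0Ax_0\ne0$, and apply the corresponding $p$-strategy.

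The vector $Y_k:=e^{-At_k}(Ax_k+Bu_k)$ is $\mathcal F_k$-measurable. Since $e^{-At}\dot x(t)$ is constant between sampling instants,
\[
Y_{k+1}=Y_k+e^{-At_{k+1}}B\,(u_{k+1}-u_k).
\]
As $\phi_{k+1}(t_{k+1})=0$, we have $\ell_{k+1}Y_{k+1}=\ell_{k+1}Y_k$. Taking expectations and using $\ell_0B=\phi_0(0)=0$, we obtain
\[
\mathbb E[\ell_kY_k]=\ell_0Y_0=\ell_0Ax_0\ne0\qquad\forall k\in\N_0 .
\]
On the other hand, $\E_k$ is a fixed positive definite quadratic form in $\ell_ke^{-At_{k+p}}$, and $t_{k+p}-t_k\le2ph$. Hence $|\ell_ke^{-At_k}|\le C\sqrt{\E_k}$. By \eqref{eq:les} and \eqref{eq:energy},
\[
|\mathbb E[\ell_kY_k]|\le C|x_0|e^{-\gamma kh}\sqrt{\E_0}\to0,
\]
which is a contradiction.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:dwell} and~\ref{th:vsr} and of Corollary~\ref{cor:infinite}}
\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{th:dwell}]
Combine Lemma~\ref{lem:reduction}~i) with Propositions~\ref{prop:lower} and~\ref{prop:upper}.
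\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vsr}]
Items i) and ii) follow from Lemma~\ref{lem:reduction}. In item iii), the lower bound follows from Lemma~\ref{lem:reduction}~i) and Proposition~\ref{prop:lower}. The upper bound follows from $\T_p\le\T_p^d$ and Theorem~\ref{th:dwell}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
Items a)--c) follow from the two theorems, because $\Theta_p=\infty$ exactly when $\nu\le p+1$. The first assertion is the classical pathological sampling argument. Let $\ell\ne0$ satisfy $\ell A=(a+i\omega)\ell$, with $a\ge0$ and $\omega>0$. For the constant period $T=\pi/\omega$, the linear model gives $\ell x_{k+1}=-e^{aT}\ell x_k+cu_k$. Scale $\ell$ so that $c$ is real. Then $|\operatorname{Im}\ell x_k|$ is nondecreasing for any inputs. Moreover, $\operatorname{Im}\ell\ne0$, since the eigenvalue is not real. By Lemma~\ref{lem:reduction}~i), $\T_p\le\T_p^d\le\pi/\omega$ for every $p$.
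\end{proof}

\end{document}
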